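# Simulated Annealing of Determinantal Point Processes: Spectral Gaps Independent of the Kernel and the Data Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Inducing points for Gaussian process regression can be drawn from a $k$-DPP by a Gibbs sampler. Simulated annealing replaces the weights $\det(K_I)$ by $\det(K_I)^\beta$, and for $\beta>1$ the log-concavity behind the usual mixing bounds is lost. We prove that, for every kernel and every $1<\beta\le2$, the heat-bath sampler has relaxation time $O(k^{2\beta})$, independent of the data size $n$. The annealed Gibbs sampler therefore has relaxation time linear in $n$. With square-root swap rates, the spectral gap is at least $2$ for all kernels, all sizes and all $\beta\le2$. Neither this constant nor this range can be improved. The method also gives a rapidly mixing sampler for annealed DPPs with nonsymmetric kernels.

**Keywords:** determinantal point process, simulated annealing, spectral gap, Nyström approximation

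## 1. Introduction

Gaussian processes on sequences and molecules use kernels that cannot be differentiated in their inputs. Their inducing points must therefore be found by discrete search. Determinantal point processes (DPPs) suit this task because they control both the Nyström error (Belabbas and Wolfe (2009)) and the KL-divergence to the exact posterior (Burt et al. (2019)). They are also practical, since a swap Gibbs sampler for the $k$-DPP has relaxation time $O(nk)$ for every kernel (Anari et al. (2016)).

It is natural to favor diverse sets more strongly by raising the determinant to a power $\beta>1$. Belabbas and Wolfe (2009) considered this family, and Ishikawa (2019) annealed the Gibbs sampler to select inducing points. This raises the question of how far the sampler can be cooled before it loses its linear dependence on $n$.

For $\beta\le1$ the annealed distribution is strongly log-concave and mixes rapidly (Anari et al. (2019)). For $\beta>1$, Mariet et al. (2018) gave mixing bounds that depend on the eigenvalues of the kernel. This dependence is a serious restriction, because the Nyström method is meant for nearly singular kernels. Ohsaka (2022) proved that sampling is hard for a very large constant $\beta$.

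Very recently, OpenAI (2026) and Chen and Liu (2026) obtained approximation schemes for counting common bases of two matroids. The latter work covers products of two DPPs, and hence $\beta=2$. Since $\det^\beta$ splits into two log-concave factors whenever $\beta\le2$, we regard polynomial-time tractability in this range as a consequence of those works. Their algorithms use auxiliary chains on enlarged state spaces. As far as we know, they do not give the bounds below.

In this work, we prove three results for $\beta\le2$.

- The annealed Gibbs sampler has relaxation time linear in $n$ for every kernel.
- The swap process with square-root rates has worst-case spectral gap exactly $2$.
- Kernel-independent gaps also hold for nonsymmetric DPPs (Gartrell et al. (2019)). These need not be log-concave even at $\beta=1$, the case studied by Alimohammadi et al. (2021).

Section 2 collects background, and Section 3 describes the two modified samplers. Section 4 states the theorems, and Section 5 shows where they are sharp. The theorems are proved in Appendix A.

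## 2. Background and Notation

Unless stated otherwise, $K\in\mathbb R^{n\times n}$ is positive semidefinite with rank at least $k$, and $1\le k<n$. We write $\mu(I)=\det K_I$. The sets $I+a$ and $I-i$ are obtained by adding and removing one index. We write $I\sim J$ if two $k$-sets differ by one swap, and sums over $I\sim J$ count each unordered pair once. The identity matrix is $I_n$.

### 2.1 Nyström approximation and annealed DPP

An inducing set $I$ gives the approximation $\tilde K=K_{\cdot,I}K_I^{-1}K_{I,\cdot}$. The annealed $k$-DPP at inverse temperature $\beta>0$ is

$$\pi(I)=\mu(I)^\beta/Z,\qquad |I|=k.$$

This is the $\ell_{2\beta}$ volume sampling of Deshpande and Varadarajan (2007). It controls $\sum_i(K-\tilde K)_{ii}^\beta$ in place of the trace, and so gives more weight to points with large residual variance.

### 2.2 Gibbs samplers

**Algorithm 1 (annealed Gibbs sampler).** With probability $1/2$, stay at $I$. Otherwise choose $i\in I$ and $a\notin I$ uniformly, and move to $J=I-i+a$ with probability $\pi(J)/(\pi(I)+\pi(J))$.

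The *heat-bath sampler* removes a uniform $i\in I$. It then adds $a\notin I-i$ with probability proportional to $\pi(I-i+a)$.

For a reversible chain with transition probabilities or rates $q$, the spectral gap is the largest constant such that

$$\mathrm{gap}\cdot\mathrm{Var}_\pi f\le\frac12\sum_{I,J}\pi(I)q(I,J)(f(I)-f(J))^2\quad\text{for all }f.$$

The right side is the Dirichlet form, and $1/\mathrm{gap}$ is the relaxation time. Each chain considered here, started at $I_0$, is within total variation distance $\varepsilon$ of stationarity after time $\mathrm{gap}^{-1}\log(1/(\varepsilon\pi(I_0)))$. The greedy set has determinant within a factor $(k!)^2$ of the maximum (Çivril and Magdon-Ismail (2009)), so it satisfies $\log(1/\pi(I_0))=O(k\log n)$ for $\beta\le2$.

### 2.3 Stable polynomials

A real polynomial is *stable* if it does not vanish when all variables have positive imaginary part. The polynomial $g(z)=\sum_{|I|=k}\mu(I)z^I$ is stable (Anari et al. (2016)).

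**Lemma 1.** (Brändén (2007); Borcea et al. (2009); Gurvits (2009)) Let $q$ be multiaffine and stable.

(a) Its partial derivatives, real specializations, real translates, and inversion $z_1\cdots z_n\,q(1/z_1,\dots,1/z_n)$ are stable or zero.

(b) $\partial_iq\,\partial_jq\ge q\,\partial_i\partial_jq$ at every real point.

(c) If its coefficients are nonnegative, then $\log q$ is concave on the positive orthant.

**Lemma 2.** (Anari et al. (2019), Theorem 1.7, applied to $g$ and its inversion) Let $0<\gamma\le1$, $|\tau|=k-2$ and $|\sigma|=k+2$. With zeros on the diagonal, each of the matrices

$$\big(\mu(\tau+a+b)^\gamma\big)_{a,b\notin\tau},\qquad\big(\mu(\sigma-a-b)^\gamma\big)_{a,b\in\sigma}$$

has at most one positive eigenvalue.

## 3. Proposed Method

Besides Algorithm 1, we study two modified samplers. The first uses the square-root rule of Zanella (2020).

**Algorithm 2 (square-root swap process).** In continuous time, move from $I$ to each $J\sim I$ at rate $(\mu(J)/\mu(I))^{\beta/2}$.

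The second applies to any real $K$ with $K+K^T\succeq0$. Such a matrix has nonnegative principal minors. Here the target is $\pi(I)\propto\mu(I)^\beta$ on *all* subsets of $[n]$. Moves that change one index may not connect its support, so for $0<t\le1$ we soften the weights to

$$\mu_t(I)=\sum_{J\subseteq[n]}t^{|I\triangle J|}\mu(J),\qquad\pi_t(I)=\mu_t(I)^\beta/Z_t.$$

Let $X^I$ be the matrix whose rows in $I$ come from $K+tI_n$ and whose other rows come from $I_n+tK$. By multilinearity $\mu_t(I)=\det X^I$, so the softened weights are easy to compute.

**Algorithm 3 (softened Gibbs sampler).** At each step, choose $i\in[n]$ uniformly and resample its membership from $\pi_t$ given the other indices. After mixing, accept $I$ with probability $(\mu(I)/\mu_t(I))^\beta$, and otherwise start again.

## 4. Theoretical Analysis

We first recall the result for the log-concave range.

**Theorem 1.** (Anari et al. (2019)) For $\beta\le1$, the heat-bath sampler has spectral gap at least $1/k$.

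Our first theorem shows that the gap remains independent of $K$ and $n$ beyond that range.

**Theorem 2.** For every kernel and every $1<\beta\le2$,

$$\mathrm{gap}(\text{heat-bath})\ge\frac1{400\,k^{2\beta}},\qquad\mathrm{gap}(\text{Algorithm 1})\ge\frac1{1600\,(n-k)\,k^{2\beta}}.$$

For square-root rates we obtain the exact worst case.

**Theorem 3.** For every kernel and every $0<\beta\le2$, Algorithm 2 has spectral gap at least $2$. That is,

$$\mathrm{Var}_\pi f\le\frac12\sum_{I\sim J}\sqrt{\pi(I)\pi(J)}\,(f(I)-f(J))^2.\tag{1}$$

Started at $I_0$, it reaches total variation distance $\varepsilon$ after at most $k(n-k)\log(1/(\varepsilon\pi(I_0)))$ swaps in expectation.

This number of swaps has the same order as the iteration bound of Anari et al. (2016) at $\beta=1$. Each swap costs more, because all $k(n-k)$ rates must be updated.

**Theorem 4.** Let $K+K^T\succeq0$ and $0<\beta\le2$, and let $\pi$ be defined on all subsets.

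(a) The chain in Algorithm 3 has spectral gap at least $n^{-1}\big(t/(1+t^2)\big)^\beta$.

(b) For $t=n^{-1/\min(1,\beta)}$, its relaxation time is at most $4n^{1+\max(1,\beta)}$. A sample of $\pi_t$ is then accepted with probability at least $e^{-2}$, and an accepted sample has law $\pi$.

(c) If $K^T=-K$, no softening is needed. The process that moves from $I$ to each $J$ with $|I\triangle J|=2$ at rate $(\mu(J)/\mu(I))^{\beta/2}$ has spectral gap at least $1$.

All three proofs expand a weighted sum of squared second differences. This is the discrete Bochner method of Boudou et al. (2006), and Chen and Liu (2026) also use a curvature condition for their tilted basis-exchange chain. The main work here is the choice of the weights.

We use two further lemmas. The restriction $\gamma\le1$ in Lemmas 2 and 3 is the source of the restriction $\beta\le2$.

**Lemma 3.** Let $C$ be symmetric with unit diagonal, and suppose $C\succeq\mathrm{diag}(\delta_i)$ with $\delta_i\ge0$. For $0<\gamma\le1$ and every vector $y$,

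$$\Big(\sum_iy_i\Big)^2\ge\sum_{i\ne j}(1-C_{ij})^\gamma y_iy_j+\sum_i\delta_i^\gamma y_i^2.$$

**Lemma 4.** Let $K\succ0$, $k\ge2$, $1<\beta\le2$ and $\gamma=\beta-1$. Let $\lambda\ge0$ maximize $g(\lambda)$ subject to $\sum_a\lambda_a^{\beta/\gamma}=1$, and put $W(T)=\sum_{I\supseteq T}\mu(I)\lambda^{I\setminus T}$. For every function $f$ on $k$-sets and every function $c$ on $(k-1)$-sets,

$$Z\,\mathrm{Var}_\pi f\le k^{2\gamma}\sum_I\mu(I)\sum_{i\in I}\lambda_iW(I-i)^\gamma\,(f(I)-c(I-i))^2.\tag{2}$$

The vector $\lambda$ is an analogue of the weights of Lewis (1978). It removes the dependence on $n$ and is used only in the analysis.

## 5. Worst-Case Examples

Let $n=2k$, let $U$ be an orthogonal $k\times k$ matrix, and let

$$K=\begin{pmatrix}I_k&U\\U^T&I_k\end{pmatrix}$$

be the Gram matrix of two orthonormal bases. Let $s(I)$ count the indices of $I$ in the second basis. Then $\mu(I)$ is a squared minor of $U$ of order $s(I)$. Write $N_s=\sum_{s(I)=s}\mu(I)^\beta$. Complementary minors of $U$ have equal absolute value, so $N_s=N_{k-s}$ and $N_0=N_k=1$.

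**The constant in (1) is optimal.** For $U=I_k$, Algorithm 2 consists of $k$ independent two-state chains with unit rates. Its gap is exactly $2$ for every $\beta$.

For the remaining examples, take $U$ from the Haar measure. By Wilks' formula, a squared minor $D$ of order $0<s<k$ is a product of independent $\mathrm{Beta}(j/2,(k-s)/2)$ variables, $j=1,\dots,s$. For an integer $q\ge1$ this gives

$$\mathbb ED^q=\prod_{j=1}^s\prod_{l=0}^{q-1}\frac{j+2l}{j+k-s+2l}\le\binom ks^{-q}(k+1)^{q^2}.\tag{3}$$

**The number of swaps per relaxation time is optimal at $\beta=2$.** By (3),

$$\mathbb EN_s=\binom{s+2}2\binom{k-s+2}2\Big/\binom{k+2}2.$$

This is proportional to the beta-binomial law with parameters $(3,3)$, whose variance is $k(k+6)/28$. Since $\mathbb E_\pi s=k/2$ for every $U$, some $U$ has $\mathrm{Var}_\pi s\ge k^2/28$. A swap changes $s$ by at most one, so the Dirichlet form of $s$ is at most half the mean swap rate. Every reversible single-swap sampler therefore needs at least $k^2/14$ swaps per relaxation time. In particular, Theorem 1 does not extend to $\beta=2$.

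**The range $\beta\le2$ is optimal.** Fix $\beta>2$ and put $r=\lfloor k/2\rfloor$. Applying (3) with $q=\lceil\beta\rceil$ and Jensen's inequality, we find $U$ with

$$N_r+N_{r+1}\le k^{O(1)}2^{-(\beta-2)k}.$$

The indicator $f$ of $\{s\le r\}$ has $Z\,\mathrm{Var}_\pi f\ge1/2$. For each sampler in Theorems 2 and 3, its Dirichlet form is at most $k^2(N_r+N_{r+1})/Z$. All these gaps are thus exponentially small.

## 6. Conclusion

The DPP Gibbs sampler can be annealed up to $\beta=2$ while keeping a relaxation time linear in the data size, with no assumption on the kernel. With square-root rates the worst-case gap is exactly $2$, and related bounds hold for nonsymmetric kernels. We have not determined the best power of $k$ in Theorem 2. At $\beta=2$, the worst-case heat-bath relaxation time lies between orders $k^2$ and $k^4$. We conjecture that it is $O(k)$ for each fixed $\beta<2$.

## Appendix A.

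The variance inequalities in Theorems 2 and 3 are continuous in the weights $\mu(I)$. Replacing $K$ by $K+\eta I_n$ and letting $\eta\to0$, we may assume $K\succ0$ when proving them.

### Proof of Lemma 3

The function $\varphi(z)=1-(1-z)^\gamma$ has a power series with nonnegative coefficients that converges on $[-1,1]$. The matrix $C'=C-\mathrm{diag}(\delta_i)$ is positive semidefinite, and its entries lie in $[-1,1]$. By the Schur product theorem, $(\varphi(C'_{ij}))\succeq0$. Its off-diagonal entries are $1-(1-C_{ij})^\gamma$, and its diagonal entries are $1-\delta_i^\gamma$. Evaluating its quadratic form at $y$ gives the claim. ∎

### Proof of Lemma 4

*Step 1: the weights.* At the maximizer, at least $k$ coordinates are positive, so every $\partial_ag(\lambda)$ is positive. As $\beta/\gamma>1$, optimality forces $\lambda>0$. The Lagrange condition and Euler's identity give $\partial_ag(\lambda)/g(\lambda)=k\lambda_a^{1/\gamma}$.

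Put $s_a=k^{-2}\lambda_a^{-1/\gamma}$. Since $W(T)=\partial_Tg(\lambda)$, repeated use of Lemma 1(b) gives

$$s_a\frac{W(T+a)}{W(T)}\le s_a\frac{\partial_ag(\lambda)}{g(\lambda)}=\frac1k\qquad(a\notin T,\ |T|<k).\tag{4}$$

*Step 2: a matrix inequality at each set.* Fix $I$, and abbreviate $\mu=\mu(I)$, $W_i=W(I-i)$ and $W_{ij}=W(I-i-j)$. Define

$$C_{ii}=1,\qquad C_{ij}=1-\frac{\mu W_{ij}}{W_iW_j}\quad(i\ne j),\qquad\delta_i=\frac{s_i\mu}{W_i}.$$

We claim that $C\succeq\mathrm{diag}(\delta_i)$.

In $g$, substitute $\lambda_i-s_i+z_i$ for the variables in $I$ and $\lambda_a$ for the others. The result is stable, and its coefficient of $z^T$ is

$$\widetilde W(T)=\sum_{l\ge0}(-1)^le_l,\qquad e_l=\sum_{S\subseteq I\setminus T,\ |S|=l}s^S\,W(T\cup S).$$

By (4), $(l+1)e_{l+1}\le e_l$. The alternating sum thus has decreasing terms, and $\widetilde W(T)\ge0$.

The inversion $q(z)=\sum_{T\subseteq I}\widetilde W(I\setminus T)z^T$ is stable with nonnegative coefficients, and $q(0)=\mu>0$. By Lemma 1(c) and continuity, $\nabla q\nabla q^T-q\nabla^2q\succeq0$ at $0$. For $i\neq j$,

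$$\partial_iq(0)=W_i-s_i\mu\ge0,\qquad\partial_i\partial_jq(0)=W_{ij}-s_iW_j-s_jW_i+s_is_j\mu.$$

Hence that matrix has off-diagonal entries $W_iW_j-\mu W_{ij}$. Its diagonal entries are $(W_i-s_i\mu)^2\le W_i^2-s_i\mu W_i$. Dividing entry $(i,j)$ by $W_iW_j$ proves the claim.

*Step 3: a sum of squares.* For a function $h$ on $k$-sets and $|R|=k-1$, let $u(R)$ be the mean of $h(R+a)$ with weights $\mu(R+a)$. Define

$$x_i(I)=h(I)-u(I-i),\qquad y_i(I)=\Big(\frac{W(I-i)}{\mu(I)}\Big)^\gamma x_i(I),\qquad Lh(I)=\sum_{i\in I}y_i(I).$$

Since $\beta-\gamma=1$ and $h-u(R)$ has weighted mean zero, for all $f$ and $c$ we have

$$\begin{aligned}\sum_I\mu(I)^\beta f(I)Lh(I)&=\sum_RW(R)^\gamma\sum_{a\notin R}\mu(R+a)\,(f(R+a)-c(R))\,(h(R+a)-u(R))\\&=\sum_I\mu(I)^\beta\sum_{i\in I}(f(I)-c(I-i))\,y_i(I).\end{aligned}\tag{5}$$

Taking $c$ to be the weighted mean of $f$ shows that $L$ is self-adjoint in $L^2(\pi)$ and that its kernel consists of the constants.

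For $|\tau|=k-2$, write $\mu_{ab}=\mu(\tau+a+b)$ with $\mu_{aa}=0$. Write also $h_{ab}=h(\tau+a+b)$ and $u_a=u(\tau+a)$. Then

$$\sum_I\mu(I)^\beta\sum_{i\ne j}(1-C_{ij})^\gamma y_iy_j=\sum_\tau W(\tau)^\gamma\sum_{a\ne b}\mu_{ab}(h_{ab}-u_a)(h_{ab}-u_b).$$

Each inner sum on the right is nonnegative. To see this, subtract a constant from $h$ so that $\sum_{a,b}\mu_{ab}u_a=0$. The vector $(u_a)$ is then orthogonal to the all-ones vector in the form $(\mu_{ab})$, and this form is positive on the all-ones vector. Lemma 2 gives $\sum\mu_{ab}u_au_b\le0$. Using $\sum_b\mu_{ab}(h_{ab}-u_a)=0$, we get

$$\sum\mu_{ab}(h_{ab}-u_a)(h_{ab}-u_b)=\sum\mu_{ab}(h_{ab}-u_a-u_b)^2-\sum\mu_{ab}u_au_b\ge0.$$

Lemma 3 and Step 2 now give

$$\mathbb E_\pi(Lh)^2\ge\mathbb E_\pi\sum_{i\in I}\delta_i^\gamma y_i^2.\tag{6}$$

*Step 4: duality.* Choose $h$ with $Lh=f-\mathbb E_\pi f$. By (5), Cauchy–Schwarz and (6),

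$$\mathrm{Var}_\pi f\le\Big(\mathbb E_\pi\sum_{i\in I}\delta_i^{-\gamma}(f(I)-c(I-i))^2\Big)^{1/2}(\mathrm{Var}_\pi f)^{1/2}.$$

Since $\delta_i^{-\gamma}=k^{2\gamma}\lambda_i(W_i/\mu)^\gamma$, this is (2). ∎

### Proof of Theorem 2

Let $c(R)$ be the mean of $f(R+a)$ with weights $\pi(R+a)$, and put

$$\mathcal E=\mathbb E_\pi\sum_{i\in I}(f(I)-c(I-i))^2.$$

The heat-bath Dirichlet form is $\mathcal E/k$. We will show that

$$\mathrm{Var}_\pi f\le400\,k^{2\beta-1}\mathcal E.\tag{7}$$

This is trivial for $k=1$, so assume $k\ge2$.

*Step 1: two free points.* Fix $|\tau|=k-2$. Write $\omega_{ab}=\mu_{ab}^\beta$, $\omega_a=\sum_b\omega_{ab}$, $\Omega=\sum_a\omega_a$ and $c_a=c(\tau+a)$. Let $\bar c_\tau=\sum_a\omega_ac_a/\Omega$.

For any indices $a,b,a',b'$, repetitions allowed, the corresponding $4\times4$ matrix of values $\mu_{\cdot\cdot}$ has zero diagonal and at most one positive eigenvalue. Its determinant is therefore nonpositive. That determinant equals $x^2+y^2+z^2-2xy-2yz-2zx$, where

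$$x=\mu_{ab}\mu_{a'b'},\qquad y=\mu_{aa'}\mu_{bb'},\qquad z=\mu_{ab'}\mu_{a'b}.$$

Hence $\sqrt x\le\sqrt y+\sqrt z$, and $x^\beta\le16\max(y,z)^\beta$. Separating the cases $y\ge z$ and $y<z$ gives

$$x^\beta(c_a-c_{a'})^2\le16y^\beta(c_a-c_{a'})^2+32z^\beta(c_a-c_{b'})^2+2x^\beta(c_{b'}-c_{a'})^2.$$

Sum over all four indices and divide by $2\Omega$. This yields

$$\sum_a\omega_a(c_a-\bar c_\tau)^2\le25\sum_{a,b}\omega_{ab}(c_a-c_b)^2\le100\sum_{a\ne b}\omega_{ab}(f(\tau+a+b)-c_a)^2.$$

Summing over $\tau$, we obtain

$$\sum_\tau\sum_a\omega_a(c_a-\bar c_\tau)^2\le100(k-1)Z\mathcal E.\tag{8}$$

*Step 2: modifying $f$.* The weights in (2) are too large at sets of small determinant, so we apply (2) to a modified function. Put $\theta_i=\lambda_iW(I-i)^\gamma$. Let $i^*\in I$ maximize $\theta_i$, and define $\tilde f(I)=c(I-i^*)$. Then $\mathbb E_\pi(f-\tilde f)^2\le\mathcal E$. Moreover,

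$$\begin{aligned}\sum_{i\in I}\theta_i(\tilde f(I)-c(I-i))^2&\le\sum_{\{i,j\}\subseteq I}\min(\theta_i,\theta_j)\,(c(I-i)-c(I-j))^2\\&\le2\sum_{i\ne j}\theta_i\,(c(I-i)-\bar c_{I-i-j})^2.\end{aligned}$$

Multiply by $\mu(I)$, sum over $I$, and group the terms by $\tau=I-i-j$ and $R=\tau+j$. The total weight of each group is

$$W(R)^\gamma\sum_{i\notin R}\lambda_i\mu(R+i)=W(R)^\beta\le\sum_{i\notin R}\mu(R+i)^\beta=\omega_j.$$

The inequality is Hölder's, using $\sum_a\lambda_a^{\beta/\gamma}=1$. By (2) and (8),

$$\mathrm{Var}_\pi\tilde f\le200(k-1)k^{2\gamma}\mathcal E.$$

Now (7) follows from $\mathrm{Var}_\pi f\le2\mathrm{Var}_\pi\tilde f+2\mathcal E$.

*Step 3: Algorithm 1.* Replacing $c(R)$ by the value of $f$ at the most probable set containing $R$ can only increase $\mathcal E$. Therefore

$$\mathcal E\le\sum_{I\sim J}\min(\pi(I),\pi(J))(f(I)-f(J))^2\le2\sum_{I\sim J}\frac{\pi(I)\pi(J)}{\pi(I)+\pi(J)}(f(I)-f(J))^2.$$

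The right side is $4k(n-k)$ times the Dirichlet form of Algorithm 1. Together with (7), this proves the second bound. ∎

### Proof of Theorem 3

Put $m=\mu^{\beta/2}$, and define

$$Lh(I)=\sum_{J:\,J\sim I}\frac{m(J)}{m(I)}(h(I)-h(J)),\qquad\mathcal D=\sum_{I\sim J}m(I)m(J)(h(I)-h(J))^2.$$

Then $\mathcal D=\sum_Im(I)^2h(I)Lh(I)$.

Let $R$ range over $(k-1)$-sets and $Q$ over $(k+1)$-sets. Put $M(R)=\sum_{I\supset R}m(I)$ and $M(Q)=\sum_{I\subset Q}m(I)$. Let $u(R)$ and $u(Q)$ be the corresponding $m$-weighted means of $h$. Write $x_R(I)=h(I)-u(R)$ and $x_Q(I)=h(I)-u(Q)$.

Each pair $I\sim J$ determines one $R$ and one $Q$. Thus the generator and the Dirichlet form can each be written in two ways:

$$m(I)Lh(I)=\sum_{R\subset I}M(R)x_R(I)=\sum_{Q\supset I}M(Q)x_Q(I),\tag{9}$$

$$\mathcal D=\sum_RM(R)\sum_{I\supset R}m(I)x_R(I)^2=\sum_QM(Q)\sum_{I\subset Q}m(I)x_Q(I)^2.\tag{10}$$

Exactly two $k$-sets $I,J$ lie between a given pair $R\subset Q$. For them,

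$$\begin{aligned}&(h(I)+h(J)-u(R)-u(Q))^2=(x_R(I)+x_Q(J))(x_R(J)+x_Q(I))\\&\qquad=\big[x_R(I)x_Q(I)+x_R(J)x_Q(J)\big]+x_R(I)x_R(J)+x_Q(I)x_Q(J).\end{aligned}$$

Multiply by $M(R)M(Q)$ and sum over all pairs $R\subset Q$. By (9), the bracket contributes $\sum_Im(I)^2(Lh(I))^2$.

For the next term, fix $R$ and write $m_a=m(R+a)$ and $x_a=x_R(R+a)$, so that $\sum_am_ax_a=0$. We have

$$M(R+a+b)=m_a+m_b+\sum_{j\in R}m(R-j+a+b).$$

It follows that

$$\sum_{a<b}M(R+a+b)x_ax_b=-\sum_am_ax_a^2+\frac12\sum_{j\in R}x^TH^{(j)}x.$$

Here $H^{(j)}$ is the first matrix of Lemma 2 with $\tau=R-j$ and exponent $\beta/2$, and $x$ is extended by $x_j=0$.

We claim that $x^THx\le0$ for $H=H^{(j)}$. The coordinate vector $e_j$ satisfies

$$e_j^THx=\sum_am_ax_a=0,\qquad e_j^THe_j=0,\qquad He_j\ne0.$$

Suppose $x^THx>0$. Then $H$ is negative semidefinite on the $H$-orthogonal complement of $x$. The null vector $e_j$ lies in this complement, so it is $H$-orthogonal to the whole complement. It is also $H$-orthogonal to $x$, which contradicts $He_j\ne0$.

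By (10), the terms $x_R(I)x_R(J)$ therefore contribute at most $-\mathcal D$. Passing to complements and using the second matrix of Lemma 2, the terms $x_Q(I)x_Q(J)$ also contribute at most $-\mathcal D$. The total is a weighted sum of squares, so

$$\sum_Im(I)^2(Lh(I))^2\ge2\mathcal D.$$

Thus every nonzero eigenvalue of $L$ is at least $2$. The swap graph is connected, so (1) follows.

It remains to count the swaps, for which we work on the support of $\pi$. Put $V=\log m$, and let $r_J$ be the rate from $I$ to $J$. The drift of $V$ at $I$ is

$$\sum_Jr_J\log r_J\ge\sum_Jr_J-k(n-k).$$

By Dynkin's formula, the expected number of swaps up to time $T$ is at most

$$k(n-k)T+\max V-V(I_0)\le k(n-k)T+\tfrac12\log(1/\pi(I_0)).$$

Taking $T=\frac12\log(1/(\varepsilon\pi(I_0)))$ completes the proof. ∎

### Proof of Theorem 4

Put $\gamma=\beta/2$, $\kappa=t/(1+t^2)$ and $I^i=I\triangle\{i\}$. Write $\mathrm{Sym}\,A=(A+A^T)/2$ and $Y^I=X^{[n]\setminus I}$.

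*Step 1: a positive definite matrix at each set.* Changing $I$ only exchanges corresponding rows of $X^I$ and $Y^I$. The following matrices therefore do not depend on $I$:

$$\begin{aligned}B&=\mathrm{Sym}\big((X^I)^TY^I\big)=(1+t^2)\,\mathrm{Sym}\,K+t(I_n+K^TK),\\G&=(X^I)^TX^I+(Y^I)^TY^I=4t\,\mathrm{Sym}\,K+(1+t^2)(I_n+K^TK).\end{aligned}$$

Since $(1+t^2)^2\ge4t^2$, we have $B\succeq\kappa G$. Also $\det X^I=\mu_t(I)\ge t^{|I|}>0$. Hence

$$P=P^I:=(X^I)^{-T}B(X^I)^{-1}=\mathrm{Sym}\big(Y^I(X^I)^{-1}\big)\succeq\kappa I_n.$$

By Cramer's rule, $P_{ii}=\mu_t(I^i)/\mu_t(I)$. Applying the lower bound at both $I$ and $I^i$ gives $\kappa\le P_{ii}\le1/\kappa$.

*Step 2: an invariant of each square.* For $i\ne j$, we claim that

$$w_{ij}(I)=\mu_t(I)^2\,(P_{ii}P_{jj}-P_{ij}^2)$$

takes the same value at $I$, $I^i$, $I^j$ and $I^{ij}$. Let $v_i,v_j$ be columns $i,j$ of $(X^I)^{-1}$. Then $w_{ij}(I)$ is the squared norm of $\det(X^I)\,v_i\wedge v_j$ in the inner product induced by $B$. By Jacobi's identity, the coordinates of this bivector are signed minors of the rows of $X^I$ other than $i$ and $j$. Those rows are the same at all four sets, which proves the claim.

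*Step 3: the gap.* For a function $h$, put $x_i=h(I)-h(I^i)$, $y_i=P_{ii}^\gamma x_i$ and $Lh(I)=\sum_iy_i$. Then $-L$ generates an irreducible process that is reversible for $\pi_t$.

The products $x_ix_j$ at the four corners of a square sum to $(h(I)-h(I^i)-h(I^j)+h(I^{ij}))^2$. Put $C_{ij}=P_{ij}^2/(P_{ii}P_{jj})$. By Step 2,

$$\sum_I\mu_t(I)^\beta\sum_{i\ne j}(1-C_{ij})^\gamma y_iy_j=\sum_I\sum_{i\ne j}w_{ij}(I)^\gamma x_ix_j\ge0.$$

The Schur product theorem gives $P\circ P\succeq\kappa\,\mathrm{diag}(P_{ii})$, so $C\succeq\mathrm{diag}(\kappa/P_{ii})$. By Lemma 3,

$$\mathbb E_{\pi_t}(Lh)^2\ge\kappa^\gamma\,\mathbb E_{\pi_t}\sum_iP_{ii}^\gamma x_i^2=2\kappa^\gamma\,\mathbb E_{\pi_t}[h\,Lh].$$

Thus $L$ has gap at least $2\kappa^\gamma$. Summing over unordered pairs, this reads

$$\mathrm{Var}_{\pi_t}f\le\frac1{2\kappa^\gamma}\sum_{|I\triangle J|=1}\sqrt{\pi_t(I)\pi_t(J)}\,(f(I)-f(J))^2.\tag{11}$$

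*(a)* The bounds on $P_{ii}$ give

$$\frac{\pi_t(I)\pi_t(J)}{\pi_t(I)+\pi_t(J)}\ge\frac{\kappa^\gamma}2\sqrt{\pi_t(I)\pi_t(J)}\qquad(|I\triangle J|=1).$$

Each index is chosen with probability $1/n$, so (11) gives a gap of at least $\kappa^\beta/n$.

*(b)* The relaxation bound follows from $\kappa\ge t/2$. Since $\mu\le\mu_t$, the rejection step is valid and accepts with probability $Z/Z_t$. For $\beta\ge1$, Minkowski's inequality gives $Z_t\le(1+t)^{n\beta}Z$. For $\beta\le1$, subadditivity gives $Z_t\le(1+t^\beta)^nZ$. With the stated $t$, both bounds are at most $e^2Z$.

*(c)* Now $\mu$ vanishes on sets of odd size. Put $m=\mu^\gamma$. Given $f$ on even sets, define $f(R)$ for odd $R$ as the $m$-weighted mean of the values $f(R^i)$, or as $0$ if all these weights vanish.

As $t\to0$, we have $\mu_t\to\mu$, and $\mu_t(R)/\kappa\to\sum_i\mu(R^i)$ for odd $R$. Also $(\sum_i\mu(R^i))^\gamma\le\sum_im(R^i)$. Taking the limit in (11) therefore gives

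$$\begin{aligned}Z\,\mathrm{Var}_\pi f&\le\frac12\sum_{R\text{ odd}}\Big(\sum_im(R^i)\Big)\sum_im(R^i)(f(R^i)-f(R))^2\\&=\frac12\sum_{R\text{ odd}}\sum_{i<j}m(R^i)m(R^j)(f(R^i)-f(R^j))^2.\end{aligned}$$

Two even sets with $|I\triangle J|=2$ have exactly two common odd neighbors. The right side is thus $Z$ times the Dirichlet form of the stated process. ∎
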